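# Sampling under smoothness along the Ornstein–Uhlenbeck process is inherently sequential

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider sampling from $\mu\propto e^{-V}$ on $\mathbb R^d$ by querying $V$ and $\nabla V$, under two conditions:

1. Every law along the Ornstein–Uhlenbeck process started at $\mu$ has an $L$-smooth potential.
2. For $X\sim\mu$, the norm $\|X\|$ is $\sqrt M$-sub-Gaussian. In particular, $\mathbb E\|X\|^2\le M$.

He, Lei, Shao and Zhang (2025) gave a sequential sampler whose cost is a polynomial of degree $O(L+1)$. We prove that this degree must grow linearly with $L$, even if we count only rounds of parallel queries.

Fix $L>1$ and $\delta\in(0,1)$. For all large $M$ and all $M^\delta\le d\le M/4$, reaching total variation error below $0.99$ takes more than $M^{L/3-\delta}$ rounds in the worst case. This holds when each round contains up to $\exp(M^c)$ queries, for some $c=c(L,\delta)>0$, and it also holds for quantum queries. In particular, $d^{L/3-\delta}$ rounds are necessary when $M=4d$. We do not determine whether the constant $1/3$ is optimal.

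## 1 Introduction

Suppose we can evaluate a potential $V:\mathbb R^d\to\mathbb R$ and its gradient, and we want a sample from $\mu\propto e^{-V}$. If we know only that $V$ is smooth and that $\mu$ has a bounded second moment, the number of queries may have to be exponential in $d$ [HZ25]. The situation changes when smoothness persists along the Ornstein–Uhlenbeck (OU) process. Write $\xi_t$ for the law of $e^{-t}X+\sqrt{1-e^{-2t}}\,Z$, where $X\sim\mu$ and $Z\sim\mathcal N(0,I)$ are independent.

**Assumption 1.** For all $t\ge0$ and $x\in\mathbb R^d$, $\|\nabla^2\log\xi_t(x)\|_{\rm op}\le L$.

Under this assumption and the bound $\mathbb E\|X\|^2\le M$, Huang, Zou, Dong, Ma and Zhang [HZD+24] obtained a quasi-polynomial sampler. He, Lei, Shao and Zhang [HLSZ25, Theorem 1] reduced the expected number of queries for total variation error $\varepsilon$ to
$$
\widetilde O\big(Ld\,(V(0)-\min V+d^2)\big)\cdot\Big(\frac{Ld+M}{\varepsilon^2}\Big)^{O(L+1)}.\tag{1}
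$$
They also bounded the Poincaré and modified log-Sobolev constants by $O(M)^{L+1}$ under a stronger moment condition.

**Assumption 2.** $\mathbb E_\mu\, e^{r^2\|X\|^2}\le e^{r^2M}$ whenever $r^2\le1/M$.

Their sampler is a Markov chain, so its queries are made one after another. Several related problems can be parallelized very well. Polylogarithmically many rounds suffice under a well-conditioned log-Sobolev inequality [ACV24]. They also suffice for diffusion samplers that are given accurate Lipschitz estimates of the scores $\nabla\log\xi_t$ [CRYR24]. A score is an average, and averages are natural to compute in parallel. This suggests the following question.

> *Can the exponent $O(L+1)$ in (1) be moved from the running time to the number of processors?*

We show that it cannot, even with far more than polynomially many processors.

Lower bounds on parallel rounds go back to Nemirovski's work on convex optimization [Nem94]; see also [BJL+19, DG20]. For log-concave sampling, Zhou, Wang and Sugiyama [ZWS24] proved that almost $d$ rounds are needed at exponentially small error, and Dogariu [Dog26] proved round lower bounds using gates that open one at a time. Kou and Wang [KW26] treat a different oracle, which returns approximate scores.

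Beyond log-concavity, Zhou and Suzuki [ZS26] showed that the total number of queries must be at least linear in the log-Sobolev condition number. Their argument hides one direction, and it does not bound rounds when each round has more queries than that condition number. We know of no earlier published lower bound $M^{\Omega(L)}$ on rounds under Assumption 1.

### 1.1 Main results

In one *round*, an algorithm submits a batch of points and receives $V$ and $\nabla V$ at all of them. Computation between rounds is unrestricted, and $e^{-V}$ need not be normalized. Section 2.3 describes the quantum version of the model.

**Theorem 1.** *Fix $L>1$ and $\delta\in(0,1)$. There are $c>0$ and $M_0$ such that the following holds for every $M\ge M_0$ and every integer $d\in[M^\delta,M/4]$.*

*Consider a randomized or quantum algorithm that uses at most $M^{L/3-\delta}$ rounds of at most $\exp(M^c)$ queries each. There is a distribution $\mu\propto e^{-V}$ on $\mathbb R^d$ that satisfies Assumptions 1 and 2 and has $V(0)-\min V\le M$, on which the output law $\tilde\mu$ satisfies $\mathsf{TV}(\tilde\mu,\mu)\ge0.99$.*

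On this class, at fixed accuracy and fixed $L$, the bound (1) is $M^{O(L)}$. Thus the number of rounds is $M^{\Theta(L)}$ whether a round holds one query or $\exp(M^c)$ of them. Parallel and quantum algorithms can improve the exponent in (1) by at most a constant factor.

Taking $M=4d$ gives a statement in terms of the dimension.

**Corollary 2.** *Fix $L>1$ and $\delta\in(0,1)$. There is $c>0$ such that, for all large $d$, sampling to error below $0.99$ under Assumptions 1 and 2 with $M=4d$ requires more than $d^{L/3-\delta}$ rounds of $\exp(d^c)$ queries.*

For $L>3$ and small $\delta$, this exceeds the dimension. A chain of mutually orthogonal hidden directions cannot give such a bound.

The other end of the range, $d=\lceil M^\delta\rceil$, limits score estimation. Suppose a sampler makes $\mathrm{poly}(d,\log M)$ calls to a score estimator built from potential queries, with at most $\exp(M^c)$ queries per round. Then some call must take $M^{L/3-O(\delta)}$ rounds. So the recursive estimator of [HZD+24] has no shallow replacement.

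### 1.2 Technical overview

**The obstacle.** As shown in [HLSZ25], Assumption 1 bounds the posterior covariance of $X$ given a noisy copy of $X$, for every noise level and every observation. A hidden well of high density tends to violate this bound, because some observation splits the posterior between the well and its surroundings. Convex potentials avoid the problem, but Nemirovski's convex chain has at most $d$ links.

**A chain longer than the dimension.** We first build a potential on latent variables $w_1,\dots,w_n\in\mathbb R^{\mathrm{poly}(T)}$. The variable $w_1$ carries a Nemirovski chain with $T$ links. Each link is masked until a fresh chain in $w_2$ has been solved. Each link of that chain is masked by a chain in $w_3$, and so on. Chains on the same level reuse the same space, so we obtain at least $T^n$ links in dimension $n\cdot\mathrm{poly}(T)$.

This potential is not convex. However, given $w_1,\dots,w_{i-1}$, the marginal law of $w_i$ is strongly log-concave up to a factor $1+o(1)$. The negative curvature that level $i$ creates in $w_{i-1}$ is only $O(T^3)$.

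**Revealing one level at a time.** We encode each latent coordinate by a product of slightly perturbed periodic densities. Gaussian noise of large variance $\tau$ erases the encoding. Below a chosen noise level, the precision with which the coordinate is known grows like $\tau^{-\kappa}$, where $\kappa<L$ can be arbitrarily close to $L$. This must hold for every observation, and a correction with mean zero handles the atypical ones.

We let $w_i$ become visible only when the precision on earlier levels outweighs their negative curvature. The visible variables then have a nearly log-concave posterior at every noise level. The Brascamp–Lieb inequality gives Assumption 1.

Each level multiplies the number of rounds by $T$ and the noise variance by about $T^{3/\kappa}$. Hence $M\approx T^{3n/\kappa}$, and the number of rounds is $T^n\approx M^{\kappa/3}$.

**Earlier ideas that we use.** The basic chain is from [Nem94], and we analyze it as a robust zero-chain in the sense of [CDHS20]. Nested chains appear in bilevel optimization [CJZ25], and recursively gated layers appear in the log-concave query bound of [ZS26]. Applying convexity to the mixing variable of a mixture of product measures is the method of [BB19]. The quantum step is the hybrid argument of [BBBV97], which was applied to Nemirovski's function in [GKNS21]. The new ingredients are the conditionally log-concave nesting and the encoding that converts it into Assumption 1.

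### 1.3 Organization

Section 2 collects standard tools. Section 3 constructs the latent potential, and Section 4 constructs the encoding. Section 5 combines them into the hard distribution, and Section 6 proves Theorem 1. Two routine calculations are in Appendix A.

## 2 Preliminaries

### 2.1 Notations

Fix $1<\kappa<L'<L$ and an integer $n\ge2$. The integer $T$ tends to infinity. Constants $c,C>0$ may depend on $\kappa,L',L,n$ and may change from line to line. All $O(\cdot)$ and $o(\cdot)$ terms are uniform in the remaining variables. A quantity is *negligible* if it is eventually smaller than every fixed negative power of $T$.

We write $[T]=\{1,\dots,T\}$ and $\partial_v$ for the derivative in direction $v$. The operator $P_\tau$ is convolution with $\mathcal N(0,\tau I)$.

### 2.2 Standard inequalities

Let $\pi\propto e^{-W}$ on a closed convex subset of $\mathbb R^k$, where $\nabla^2W\succeq\lambda I$ and $\lambda>0$. We use the following facts; see [BL76, BGL14].

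- **(F1)** The Brascamp–Lieb inequality: $\mathrm{Var}_\pi(g)\le\mathbb E_\pi\langle\nabla g,(\nabla^2W)^{-1}\nabla g\rangle$.
- **(F2)** Let $w^\circ$ be the mean of $\pi$ or, when the domain is $\mathbb R^k$, the minimizer of $W$. If $r^2\ge4k/\lambda$, then $\pi(\|w-w^\circ\|\ge r)\le e^{-\lambda r^2/8}$. This follows from $\mathbb E\|w-w^\circ\|^2\le k/\lambda$ and Gaussian concentration.

We also use two elementary facts.

- **(F3)** If probability measures satisfy $\pi\le C\pi'$, then $\mathrm{Var}_\pi(g)\le C\,\mathrm{Var}_{\pi'}(g)$.
- **(F4)** If $u$ is uniform on the unit sphere of a $k$-dimensional subspace, then $\Pr(|\langle u,v\rangle|\ge r)\le2e^{-kr^2/(2\|v\|^2)}$.

The next lemma lets us work with the heat semigroup. It is proved in Appendix A.

**Lemma 3.** *Let $R^2\ge2$, and let $F$ be positive, smooth and bounded. Suppose that*
$$
-\frac{1}{2(1+\tau)}I\preceq\nabla^2\log P_\tau F\preceq\frac{L}{1+\tau}I\qquad(0\le\tau\le R^2).
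$$
*Then the distribution proportional to $e^{-\|x\|^2/(2R^2)}F(x)$ satisfies Assumption 1.*

### 2.3 Quantum queries

A quantum query is the unitary $|x,y\rangle\mapsto|x,y\oplus\mathrm{ans}_V(x)\rangle$. Here $x$ ranges over a fixed countable subset of $\mathbb R^d$, and $\mathrm{ans}_V(x)$ is a fixed digital encoding of $(V(x),\nabla V(x))$, of arbitrary precision. A round applies this unitary to several registers at once. Unitaries independent of $V$ are allowed between rounds, and the output is obtained by a final measurement.

## 3 The nested chain

Let $C_*\ge512$ be a sufficiently large absolute constant, and put
$$
A=C_*T,\qquad G=AT,\qquad\rho=2G,\qquad k=T^{12},\qquad b=4k.
$$
Let $\Omega\subset\mathbb R^k$ be the closed ball of radius $\rho$ about the origin. We construct a potential $U$ on $\Omega^n$. The latent law will be proportional to $e^{-bU}$.

### 3.1 A single chain

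Let $\eta_0,\dots,\eta_T$ be independent, with a fixed smooth even density supported in $[-1,1]$. For $z\in\mathbb R^T$ and $s\in\mathbb R$, define
$$
\ell_0=0,\qquad\ell_t=s-30t-z_t\quad(t\in[T]),\qquad f(z,s)=\mathbb E\max_{0\le t\le T}(\ell_t+\eta_t).
$$
The function $f$ is smooth and jointly convex, and $\max_t\ell_t\le f\le\max_t\ell_t+1$.

For $t\in[T]$, the derivative $q_t=-\partial f/\partial z_t$ is the probability that index $t$ attains the maximum. This has three consequences.

- We have $q_t>0$ only if $\ell_t>\max_j\ell_j-2$.
- We have $\partial_sf=\sum_{t\ge1}q_t\in[0,1]$, and the sum equals $1$ if $\max_j\ell_j\ge2$.
- We have $f=0$ if $\ell_t\le-2$ for all $t\ge1$.

The norm of $\nabla^2f$ is bounded by an absolute constant. To see this, let $S(\ell)=\mathbb E\max_t(\ell_t+\eta_t)$ on $\mathbb R^{T+1}$. Its Hessian has nonpositive off-diagonal entries and zero row sums. Its diagonal entries are at most the supremum of the density of $\eta_0$. Thus $\|\nabla^2S\|_{\rm op}\le C$, and $f(z,s)=s+S(-s,(-30t-z_t)_{t\in[T]})$.

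Fix a smooth function $\varphi$ such that $\varphi(r)=0$ for $|r|\le1$, $\varphi(r)=r$ for $|r|\ge2$, and $\varphi(r)$ always lies between $0$ and $r$. Apply it coordinatewise, and define the *pointer*
$$
p(z)=\frac{A-f(\varphi(z),A)}{30}.
$$
Its gradient and Hessian are bounded by absolute constants. The pointer identifies the link that a query is about to reveal.

**Lemma 4.**

1. *If $|z_t|\le1$, then $p(z)\le t$.*
2. *If $|z_t|\le1$ and $q_t(z,s)>0$, then $s>0$ and $|p(z)-t|\le1/4$.*
3. *The difference $f(\varphi(z),s)-f(z,s)$ lies in $[-2,2]$, and it vanishes when $s=0$.*

*Proof.* If $|z_t|\le1$, then $f(\varphi(z),A)\ge A-30t$. This proves the first claim.

If also $q_t>0$, then $\ell_t>-2$, so $s>0$. Moreover, $-30j-z_j\le-30t+3$ for all $j\in[T]$. Since $\|\varphi(z)-z\|_\infty\le2$ and $A\ge30T$, we get $f(\varphi(z),A)\le A-30t+6$. This proves the second claim.

Finally, $f$ is $1$-Lipschitz in $z$ for the supremum norm. When $s=0$, every coordinate changed by $\varphi$ has $\ell_t\le-28$ both before and after the change. Such an index never attains the maximum. ∎

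We normalize each chain using
$$
\Phi(s)=-\frac1b\log\int_{\mathbb R^T}e^{-b(\|z\|^2/2+Gf(z,s))}\,dz.
$$
It satisfies
$$
0\le\Phi'\le G,\qquad\Phi''\le T.\tag{2}
$$
The first bound follows from $\partial_sf\in[0,1]$. For the second, use $f(z,s)=f(z-s\mathbf 1,0)$ and shift the integration variable. This gives $\Phi''=T-b\,\mathrm{Var}(\langle\mathbf 1,z\rangle)$.

### 3.2 The latent potential

For $i\in[n]$, a *task of level $i$* is a word $a\in[T]^{i-1}$. The empty word is the only task of level $1$. Each task $a$ has an orthonormal family $u_{a1},\dots,u_{aT}\in\mathbb R^k$ of hidden vectors. For $w=(w_1,\dots,w_n)$ and a word $\beta$ of length $1\le|\beta|\le n$, put
$$
z_\beta=\langle u_\beta,w_{|\beta|}\rangle,\qquad z^a=(z_{a1},\dots,z_{aT}).
$$

Fix smooth functions $\chi_1,\dots,\chi_n:\mathbb R\to[0,1]$ with compact support in $(-1/2,1/2)$. Choose them so that $\chi_1=1$ on $[-1/4,1/4]$ and $\chi_{i+1}=1$ on the support of $\chi_i$.

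Let $\sigma:\mathbb R\to[0,1]$ be smooth, equal to $1$ on $(-\infty,1]$, and equal to $0$ on $[A/2,\infty)$. We may take $|\sigma'|\le C_0/A$ and $|\sigma''|\le C_0/A^2$ for an absolute constant $C_0$. We require $C_*\ge8C_0$.

The *switch* of a task $a=t_1\cdots t_{i-1}$ is
$$
s_a=A\prod_{j=1}^{i-1}\chi_i\big(p(z^{t_1\cdots t_{j-1}})-t_j\big).
$$
In particular, $s_\varnothing=A$. The *masks* are $D_\varnothing=0$ and, for every task of the form $at$,
$$
D_{at}=\chi_1\big(p(z^a)-t\big)\,\big(f(\varphi(z^a),s_a)-f(z^a,s_a)\big).
$$
For a task $a$ of level $i$, both $s_a$ and $D_a$ depend only on $w_1,\dots,w_{i-1}$. We record two properties.

- **(P1)** Switches on the same level have disjoint closed supports. Indeed, compare the factors at the first position where the two words differ.
- **(P2)** If $D_a\ne0$, then $s_a=A$. To check this, write $a=a't$. Lemma 4(3) gives $s_{a'}>0$, and we also have $\chi_1(p(z^{a'})-t)>0$. The nesting of the cutoffs then makes every factor of $s_a$ equal to $1$.

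Define $U=U_1+\dots+U_n$, where
$$
U_i(w_1,\dots,w_i)=\frac{\|w_i\|^2}{2}+\sum_{a\in[T]^{i-1}}\Big(Gf(z^a,s_a)-\Phi(s_a)+\Phi(0)+GD_a\,\sigma(z_{aT})\Big).\tag{3}
$$
Thus $U(w)=\|w\|^2/2+\Psi((z_\beta)_\beta)$, where the function $\Psi$ does not depend on the hidden vectors.

### 3.3 The chain property

List the words of lengths $1,\dots,n$ in post-order as $\beta_1,\dots,\beta_K$. This means that sibling subtrees are listed from left to right, and every word follows its descendants. We have $K\ge T^n$, and $\beta_K$ is the one-letter word $T$.

**Lemma 5.** *If $j\ge2$ and $|z_{\beta_{j-1}}|,|z_{\beta_j}|\le1$, then $\partial\Psi/\partial z_{\beta_j}=0$.*

*Proof.* Write $\beta=\beta_j=at$. Since $\varphi'=\sigma'=0$ on $[-1,1]$, only the occurrences of $f(z^a,s_a)$ can contribute to the derivative. We may therefore assume $q_t(z^a,s_a)>0$. By Lemma 4(2),
$$
s_a>0,\qquad|p(z^a)-t|\le1/4.\tag{4}
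$$

Suppose first that $|\beta|<n$. The total coefficient of $f(z^a,s_a)$ in $\Psi$ is
$$
G\Big(1-\sum_{t'\in[T]}\chi_1\big(p(z^a)-t'\big)\,\sigma(z_{at'T})\Big).
$$
By (4), this equals $G(1-\sigma(z_{\beta T}))$. The predecessor of $\beta$ is $\beta T$, so the coefficient is zero.

Suppose now that $|\beta|=n$. Since $j\ge2$, we can write $\beta=a't'1\cdots1$ with $t'\ge2$ and possibly no trailing ones. Its predecessor is $a'(t'-1)$. Lemma 4(1) gives $p(z^{a'})\le t'-1$.

If there are no trailing ones, this contradicts the second part of (4). Otherwise $s_a$ contains the factor $\chi_n(p(z^{a'})-t')=0$, which contradicts the first part. ∎

### 3.4 Curvature and normalization

**Lemma 6.** *For every $i\in[n]$ and $v=(v_1,\dots,v_i)$, with the convention $v_0=0$,*
$$
\partial_v^2(U_1+\dots+U_i)\ge\frac12\|v_i\|^2-CT^3\|v_{i-1}\|^2-CT^4\sum_{j\le i-2}\|v_j\|^2.
$$

*Proof.* It suffices to prove this bound for $U_i$ alone and then sum over levels. Put $v'=(v_1,\dots,v_{i-1})$. The derivative bounds on $p$ give
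$$
|\partial_vs_a|\le CT\|v'\|,\qquad|\partial_v^2s_a|\le CT\|v'\|^2.
$$
By (P1) and (P2), near any point all tasks but at most one have $s_a=D_a=0$. Their terms in (3) are convex.

For the remaining task, joint convexity of $f$ and (2) give
$$
\partial_v^2\big(Gf(z^a,s_a)-\Phi(s_a)\big)\ge-2G|\partial_v^2s_a|-T|\partial_vs_a|^2\ge-CT^3\|v'\|^2.
$$

The mask $D_a$ depends on $w_{i-1}$ through the coordinates of its parent task. It depends on earlier variables only through the parent's switch. Set $\nu^2=\|v_{i-1}\|^2+T^2\sum_{j\le i-2}\|v_j\|^2$. The derivative bounds on $f$, $p$ and the switches give
$$
|D_a|\le2,\qquad|\partial_vD_a|\le C\nu,\qquad|\partial_v^2D_a|\le C\nu^2.
$$
Using $G/A=T$ and $G/A^2=1/C_*$, we obtain
$$
\partial_v^2\big(GD_a\sigma(z_{aT})\big)\ge-CT^2\nu^2-CT\nu\|v_i\|-\frac{2C_0}{C_*}\|v_i\|^2\ge-CT^2\nu^2-\frac12\|v_i\|^2.
$$
The quadratic term in (3) contributes $\|v_i\|^2$, which completes the proof. ∎

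Call the hidden vectors *incoherent* if $|\langle u_\beta,u_{\beta'}\rangle|\le T^{-5}$ whenever $\beta\ne\beta'$.

**Lemma 7.** *For incoherent hidden vectors, the following hold.*

1. *With $Z=(2\pi/b)^{(k-T)/2}e^{-b\Phi(0)}$, we have $\int_\Omega e^{-bU_i}\,dw_i=(1+o(1))Z$, uniformly in $w_1,\dots,w_{i-1}$.*
2. *Under the law proportional to $e^{-bU}$ on $\Omega^n$, we have $\langle u_T,w_1\rangle\ge A/2$ with probability $1-o(1)$.*
3. *We have $|U|\le CT^8$ on $\Omega^n$.*

*Proof.* Fix $w_1,\dots,w_{i-1}$. Let $a$ be the task of level $i$ with $s_a>0$, or any task of that level if there is none. By the definition of $\Phi$,
$$
\pi_a(w_i)=Z^{-1}\exp\Big(-b\big(\|w_i\|^2/2+Gf(z^a,s_a)-\Phi(s_a)+\Phi(0)\big)\Big)
$$
is a probability density on $\mathbb R^k$. It is $b$-strongly log-concave. Its mode satisfies $w^*=G\sum_tq_tu_{at}$, with the $q_t$ evaluated at $w^*$. In particular, $\|w^*\|\le G$.

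We claim that $\langle u_{aT},w^*\rangle\ge3A/4$ if $s_a=A$. Otherwise, at $w^*$ we would have $\ell_T>A/4-30T\ge2$, and hence $\sum_tq_t=1$. Some $q_t$ would then be at least $1/T$. For that index, $z_{at}\ge A$, so $\ell_t<0\le\ell_T-2$. This contradicts $q_t>0$.

The unit ball around $w^*$ lies in $\Omega$. On this ball, every coordinate of another task of level $i$ has absolute value at most $GT^{-5}+1\le2$. The terms of those tasks therefore vanish. The mask term also vanishes, by (P2) and the claim. Hence $e^{-bU_i}=Z\pi_a$ on this ball, and the ball has $\pi_a$-mass at least $1-e^{-b/8}$ by (F2).

Outside the ball, the terms of the other tasks are nonnegative. Thus $e^{-bU_i}\le Z\pi_a$ unless the mask term is nonzero. A nonzero mask term requires $s_a=A$ and $z_{aT}<A/2$, and therefore $\|w_i-w^*\|\ge A/4$. By (F2), this region contributes at most
$$
Z\exp(2bG-bA^2/128)=o(Z),
$$
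because $A^2=C_*G\ge512G$. This proves the first statement.

For the second, integrate out $w_n,\dots,w_2$ in that order. The marginal of $w_1$ is proportional to $(1+o(1))e^{-bU_1}$. Now apply the preceding argument with $a=\varnothing$ and $s_a=A$.

For the third, suppose that $m$ words of a given length have $|z_\beta|\ge1$. Their Gram matrix has norm at most $1+mT^{-5}$. Hence $m\le(1+mT^{-5})\rho^2$, so $m\le2\rho^2=O(T^4)$ for large $T$.

A task with $s_a=0$ and no such coordinate contributes zero. Every other task contributes $O(G(A+\rho))=O(T^4)$ in absolute value. Also $\|w_i\|^2=O(T^4)$. These bounds give $|U|\le CT^8$. ∎

## 4 The encoding of a latent coordinate

We need a likelihood for $\theta\in[-\rho,\rho]$ whose concavity in $\theta$ controls its mixed derivative in $\theta$ and the observation. This must hold at every observation and every noise level.

### 4.1 A pointwise inequality

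A single cosine does not suffice: at its zeros it gives no concavity, while its derivative is largest there. We average many cosines and use a Riesz product to compensate at the exceptional points.

**Lemma 8.** *For every $\epsilon\in(0,1)$, there are an integer $m$ and real trigonometric polynomials $g,h$ on $\mathbb R^m$ with integer frequencies and no constant terms, such that $g_t=P_tg$ and $h_t=P_th$ satisfy*
$$
g_t^2+h_t-\frac{t}{L'}\|\nabla g_t\|^2\ \ge\ \psi(t):=e^{-t}\Big(1-\frac t{L'}\Big)-\epsilon e^{-t/2}
$$
*at every point and for every $t\ge0$.*

*Proof.* Put $\lambda=\epsilon/8$ and $\bar c(y)=m^{-1}\sum_j\cos2y_j$. Define
$$
g=\sqrt{\frac2m}\sum_j\cos y_j,\qquad
\Theta=\frac1m\Big(\prod_j(1-\lambda\cos2y_j)-1\Big),\qquad
h=\Theta-\frac2m\sum_{i\ne j}\cos y_i\cos y_j.
$$
The function $\Theta_t=P_t\Theta$ is obtained by replacing $\lambda$ with $\lambda e^{-2t}$. The cross terms of $g_t^2$ cancel against those of $h_t$. The left side of the desired inequality therefore equals
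$$
e^{-t}(1-t/L')+e^{-t}(1+t/L')\,\bar c+\Theta_t.\tag{5}
$$
The product in $\Theta_t$ is at least $\max(0,1-m\lambda e^{-2t})$. Thus, for $m\ge4/\epsilon^2$,
$$
\Theta_t\ge-\min(1/m,e^{-2t})\ge-m^{-1/2}e^{-t}\ge-\tfrac\epsilon2e^{-t/2}.
$$

Choose $t_0$ so that $(1+t)e^{-t/2}\le\epsilon/2$ for $t\ge t_0$. Note also that $(1+t)e^{-t/2}\le2$ for all $t\ge0$. If $t\ge t_0$ or $\bar c\ge-2\lambda$, the middle term of (5) is at least $-\frac\epsilon2e^{-t/2}$, and we are done.

In the remaining case, use $\log(1-r)\ge-r-r^2$ for $|r|\le1/2$. This gives
$$
\Theta_t\ge\frac{\exp(m\lambda^2e^{-2t_0})-1}{m},
$$
which is at least $1$ for large $m$. The middle term of (5) is at least $-(1+t)e^{-t}\ge-1$. ∎

From now on, fix $\epsilon=2^{-\kappa-1}(1-\kappa/L')$ and the resulting $m,g,h$. They do not depend on $T$. Although $\psi$ changes sign, its sum over a range of frequencies has the following lower bound, proved in Appendix A.

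**Lemma 9.** *For all integers $J\ge1$ and all $v>0$,*
$$
\sum_{r=1}^Jr^{\kappa-1}\psi(rv)\ge c\min(J,1/v)^\kappa-C.
$$

### 4.2 The likelihood

Let $J=T^9$ and $N=\lceil T^{18}J^{3L}\rceil$. Given a *scale* $\tau_*\ge J$, set
$$
\omega_r=\sqrt{r/\tau_*},\qquad\alpha_r=\sqrt{c_0b\,r^{\kappa-1}/N}\qquad(r\in[J]),
$$
where $c_0\in(0,1)$ is a small constant. For $|\theta|\le\rho$ and $y=(y_{r,l})\in(\mathbb R^m)^{J\times N}$, define
$$
\Lambda^{\tau_*}_\tau(\theta,y)=\sum_{r=1}^J\sum_{l=1}^N\log\Big(1+\alpha_r\theta\,g_{\tau\omega_r^2}(\omega_ry_{r,l})-\frac{\alpha_r^2\theta^2}{2}\,h_{\tau\omega_r^2}(\omega_ry_{r,l})\Big).
$$
Our choice of $N$ gives
$$
|\alpha_r\theta|\le CT^{-1}J^{-L}.\tag{6}
$$
For large $T$, every logarithm is therefore defined and has absolute value at most $1$.

**Proposition 10.** *Write $\Lambda_\tau=\Lambda_\tau^{\tau_*}$. For all $\tau>0$, $|\theta|\le\rho$ and $y$, the following hold.*

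1. *$P_se^{\Lambda_\tau(\theta,\cdot)}=e^{\Lambda_{\tau+s}(\theta,\cdot)}$ for $s\ge0$.*
2. *$-\partial_\theta^2\Lambda_\tau\ge\frac{\tau}{L'}\|\nabla_y\partial_\theta\Lambda_\tau\|^2+b\big(c\min(J,\tau_*/\tau)^\kappa-\frac14\big)$.*
3. *$\|\nabla_y^2\Lambda_\tau\|_{\rm op}\le o(1)/\tau$.*
4. *If $\tau\ge\tau_*\log^2T$, then $|\Lambda_\tau|$ and $\sqrt\tau\,\|\nabla_y\Lambda_\tau\|$ are negligible.*

*Proof.* The first statement holds because the factors of $e^{\Lambda_\tau}$ involve disjoint sets of variables.

For the others, let $\mathcal L(\alpha,t,y)=\log(1+\alpha g_t(y)-\alpha^2h_t(y)/2)$. The functions $g_t,h_t$ and their first two spatial derivatives are $O(e^{-t/2})$. Hence, for small $|\alpha|$, the quantities $\mathcal L$, $\nabla\mathcal L$ and $\nabla^2\mathcal L$ are $O(|\alpha|e^{-t/2})$. Moreover,
$$
-\partial_\alpha^2\mathcal L=g_t^2+h_t+O(|\alpha|),\qquad
\nabla\partial_\alpha\mathcal L=\nabla g_t+O(|\alpha|e^{-t/2}).
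$$
The chain rule, Lemma 8 and (6) give
$$
-\partial_\theta^2\Lambda_\tau-\frac\tau{L'}\|\nabla_y\partial_\theta\Lambda_\tau\|^2
\ge c_0b\sum_{r=1}^Jr^{\kappa-1}\big(\psi(r\tau/\tau_*)-CT^{-1}J^{-L}\big).
$$
The error terms inside the sum total $o(1)$, since $\kappa<L$. Lemma 9 proves the second statement once $c_0$ is small enough.

The matrix $\nabla_y^2\Lambda_\tau$ is block diagonal. With $t=\tau\omega_r^2$, a block has norm $O(|\alpha_r\theta|\,te^{-t/2})/\tau$. This proves the third statement.

In the fourth statement, every block has $t\ge\log^2T$. The claim follows because there are only polynomially many blocks. ∎

## 5 The hard distribution

Put
$$
H=\log^2T,\qquad\Gamma=T^{3/\kappa}H^2,\qquad\tau_i=J\Gamma^{n-i},\qquad R^2=H\tau_1.
$$
We encode each coordinate $w_{il}$ of $w_i$ at scale $\tau_i$, using its own variable $y^{il}\in\mathbb R^{mJN}$. The total dimension is
$$
d_0=nkmJN\le CT^{27L+39}.
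$$
Define
$$
\Lambda_\tau(w,y)=\sum_{i=1}^n\sum_{l=1}^k\Lambda_\tau^{\tau_i}(w_{il},y^{il}),\qquad
F_\tau(y)=\int_{\Omega^n}e^{-bU(w)+\Lambda_\tau(w,y)}\,dw.
$$
By Proposition 10(1), $P_sF_\tau=F_{\tau+s}$. All estimates in this section assume that the hidden vectors are incoherent.

### 5.1 The Hessian at every noise level

**Proposition 11.** *Uniformly in $\tau\ge1$ and $y$,*
$$
-\frac{o(1)}{\tau}I\preceq\nabla^2\log F_\tau(y)\preceq\frac{L'+o(1)}{\tau}I.
$$

*Proof.* Let $\pi$ be the law on $\Omega^n$ proportional to $e^{-bU+\Lambda_\tau(\cdot,y)}$. Then
$$
\nabla^2\log F_\tau=\mathbb E_\pi\nabla_y^2\Lambda_\tau+\mathrm{Cov}_\pi(\nabla_y\Lambda_\tau).
$$
The first term has norm $o(1)/\tau$ by Proposition 10(3). The second is positive semidefinite, so it remains to bound it from above.

Let $i$ be the number of levels $j$ with $H\tau_j>\tau$. These are the levels $1,\dots,i$, and we call them *visible*. By Proposition 10(4), the other levels contribute negligibly to $\Lambda_\tau$ and to $\sqrt\tau\,\nabla_y\Lambda_\tau$. This finishes the proof if $i=0$.

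Suppose $i\ge1$, and let $\Lambda^{\le i}$ be the part of $\Lambda_\tau$ coming from visible levels. Integrate out $w_n,\dots,w_{i+1}$ using Lemma 7(1). The marginal of $\pi$ on the visible levels is then at most $(1+o(1))\pi'$, where
$$
\pi'\propto e^{-W}\text{ on }\Omega^i,\qquad W=b(U_1+\dots+U_i)-\Lambda^{\le i}.
$$

For $j<i$, we have $\tau_j/\tau\ge\Gamma^{i-j}/H$. Thus $\min(J,\tau_j/\tau)^\kappa$ is at least $T^3H$ when $j=i-1$, and at least $T^6$ when $j\le i-2$. For large $T$, the concavity in Proposition 10(2) therefore outweighs both negative terms in Lemma 6. On level $i$, Lemma 6 supplies $b/2$, of which Proposition 10(2) removes at most $b/4$.

Writing $\Delta_{jl}=\nabla_{y^{jl}}\partial_{w_{jl}}\Lambda_\tau$, we conclude that
$$
\nabla_w^2W\succeq\mathrm{diag}\Big(\frac\tau{L'}\|\Delta_{jl}\|^2+\frac b4\Big)_{j\le i,\ l\le k}.
$$
Let $e=(e^{jl})\in\mathbb R^{d_0}$ be a unit vector. The derivative of $\langle e,\nabla_y\Lambda^{\le i}\rangle$ in $w_{jl}$ is $\langle e^{jl},\Delta_{jl}\rangle$. By (F1),
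$$
\mathrm{Var}_{\pi'}\langle e,\nabla_y\Lambda^{\le i}\rangle
\le\mathbb E_{\pi'}\sum_{j\le i,\ l\le k}\frac{\langle e^{jl},\Delta_{jl}\rangle^2}{(\tau/L')\|\Delta_{jl}\|^2+b/4}
\le\frac{L'}\tau.
$$
Apply (F3), and add the negligible contribution of the other levels. ∎

### 5.2 Making the oracle local

The exact value of $F_1(x)$ depends on all of $U$, so it could leak every hidden vector. We remove this dependence with a cutoff.

Let $\hat w(x)=(\hat w_1(x),\dots,\hat w_n(x))$ be the mean of the law proportional to $e^{\Lambda_1(w,x)}$ on $\Omega^n$. The map $\hat w$ is smooth, takes values in $\Omega^n$, and does not depend on the hidden vectors.

Let $\zeta(v)\in[0,1]$ be a fixed smooth function of $\|v\|^2$ that equals $1$ for $\|v\|\le1/4$ and $0$ for $\|v\|\ge1/2$. Define
$$
F(x)=\int_{\Omega^n}\zeta\big(w-\hat w(x)\big)\,e^{-bU(w)+\Lambda_1(w,x)}\,dw.
$$
This function is smooth and positive for every choice of hidden vectors. For $d\ge d_0$, our potential on $\mathbb R^{d_0}\times\mathbb R^{d-d_0}$ is
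$$
V(x,x')=\frac{\|x\|^2}{2R^2}-\log F(x)+\frac{\|x'\|^2}{2}.\tag{7}
$$

**Proposition 12.** *Suppose that the hidden vectors are incoherent, $M\ge32d_0R^2$, and $d_0\le d\le M/4$. For large $T$, the law $\mu\propto e^{-V}$ satisfies Assumptions 1 and 2, and $V(0)-\min V\le M$. Moreover, the event*
$$
\mathcal E=\{(x,x'):\langle u_T,\hat w_1(x)\rangle\ge1/2\}
$$
*has $\mu(\mathcal E)=1-o(1)$.*

*Proof.* **The effect of the cutoff.** Since every $\tau_i\ge J$, Proposition 10(2) shows that $-\Lambda_1(\cdot,x)$ is $cbT^9$-strongly convex. By (F2), the event $\|w-\hat w(x)\|\ge1/4$ has probability at most $e^{-cbT^9}$ under the law defining $\hat w$.

By Lemma 7(3), reweighting by $e^{-bU}$ multiplies probabilities by at most $e^{CbT^8}$. Hence, for every $x$,
$$
\int_{\|w-\hat w(x)\|\ge1/4}e^{-bU+\Lambda_1}\,dw\le e^{-T}F_1(x).\tag{8}
$$

All frequencies $\omega_r$ are at most $1$, so the first two $x$-derivatives of $\Lambda_1$ are bounded by $T^C$. The same holds for $\hat w$, since its derivatives are joint cumulants of $w$ and those derivatives. Differentiating under the integral and using (8), we get, for $j=0,1,2$,
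$$
\|\nabla^jF_1\|\le T^CF_1,\qquad\|\nabla^j(F-F_1)\|\le T^Ce^{-T}F_1.
$$
Convolution preserves these inequalities. Consequently,
$$
\|\nabla^2\log P_\tau F-\nabla^2\log F_{1+\tau}\|_{\rm op}\le T^Ce^{-T}=o(R^{-2}).
$$
Since $L'<L$, Proposition 11 and Lemma 3 give Assumption 1 for the variable $x$. The independent Gaussian variable $x'$ is stationary under the OU process and has a $1$-smooth potential.

**The moment bound.** Since $|\Lambda_1|\le d_0$, (8) gives $\sup F\le e^{3d_0}\inf F$. In particular, $V(0)-\min V\le3d_0\le M$.

The density of $x$ is at most $e^{3d_0}$ times that of $\mathcal N(0,R^2I)$. Therefore
$$
\mathbb E\,e^{\|x\|^2/(4R^2)}\le e^{3d_0}2^{d_0/2}\le e^{4d_0}.
$$
For $r^2\le1/M$, Jensen's inequality now gives
$$
\mathbb E\,e^{r^2(\|x\|^2+\|x'\|^2)}\le e^{16d_0R^2r^2}(1-2r^2)^{-d/2}\le e^{(16d_0R^2+2d)r^2}\le e^{Mr^2}.
$$

**The event $\mathcal E$.** Consider the joint law of $(w,x)$ proportional to
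$$
\exp\big(-\|x\|^2/(2R^2)-bU(w)+\Lambda_1(w,x)\big).
$$
Its $w$-marginal is proportional to $e^{-bU(w)+\Lambda_{1+R^2}(w,0)}$, and $\Lambda_{1+R^2}$ is negligible by Proposition 10(4). By Lemma 7(2) and (8), with probability $1-o(1)$ we have both $\langle u_T,w_1\rangle\ge A/2$ and $\|w-\hat w(x)\|\le1/4$. These two inequalities imply $\mathcal E$.

Finally, (8) shows that the $x$-marginal of this joint law is within a factor $1+o(1)$ of the $x$-marginal of $\mu$. ∎

## 6 The lower bound on the number of rounds

Choose the family $(u_{a1},\dots,u_{aT})$ uniformly among orthonormal families, independently for each task $a$. By (F4), the hidden vectors fail to be incoherent with probability at most $2K^2e^{-T^2/2}=o(1)$.

Let $V^{(j)}$ be the potential (7) obtained by replacing $u_{\beta_l}$ with $0$ for every $l>j$. It depends only on the first $j$ hidden vectors. Call a point $(x,x')$ *$j$-quiet* if
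$$
|\langle u_{\beta_l},\hat w_{|\beta_l|}(x)\rangle|<1/2\qquad\text{for all }l\ge j.
$$

**Lemma 13.** *At every $j$-quiet point, $V$ and $V^{(j)}$ have the same value and the same derivatives of all orders.*

*Proof.* If the point is $j$-quiet and $\zeta(w-\hat w(x))\ne0$, then $|z_{\beta_l}|\le1$ for all $l\ge j$. Move the coordinates $z_{\beta_l}$ with $l>j$ linearly to zero. By Lemma 5, this does not change $\Psi$.

Thus the integrals defining $V$ and $V^{(j)}$ agree at every $j$-quiet point. The set of such points is open, so the derivatives agree as well. ∎

**Proposition 14.** *Suppose that a randomized or quantum algorithm uses fewer than $T^n$ rounds of at most $e^T$ queries each. Averaged over the hidden vectors, its output belongs to $\mathcal E$ with probability $o(1)$.*

*Proof.* Consider a reference run in which round $j$ is answered using $V^{(j)}$. The state just before round $j$ depends only on $u_{\beta_1},\dots,u_{\beta_{j-1}}$ and on the algorithm's own randomness.

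Condition on these data. Each remaining hidden vector is uniform on the unit sphere of a subspace of dimension at least $k-T$. Since $\|\hat w_i(x)\|\le\rho$ for every $x$, (F4) shows that any fixed point fails to be $j$-quiet with probability at most
$$
2K\exp\Big(-\frac{k-T}{8\rho^2}\Big)\le e^{-cT^8}.\tag{9}
$$
There are fewer than $K$ rounds, so the reference run never uses $u_{\beta_K}=u_T$. The same estimate shows that its output lies in $\mathcal E$ with probability $o(1)$.

For a randomized algorithm, Lemma 13 shows that the real and reference runs coincide unless some reference query in some round $j$ is not $j$-quiet. This has probability at most $T^ne^Te^{-cT^8}=o(1)$.

For a quantum algorithm, let $|\phi_j\rangle$ be the reference state before round $j$. Let $O$ and $O_j$ be the unitaries for a full round of queries to $V$ and $V^{(j)}$, respectively. Let $\Pi_j$ project onto the basis states in which some queried point is not $j$-quiet. Lemma 13 and (9) give
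$$
\big\|(O-O_j)|\phi_j\rangle\big\|\le2\big\|\Pi_j|\phi_j\rangle\big\|,\qquad
\mathbb E\big\|\Pi_j|\phi_j\rangle\big\|^2\le e^{T-cT^8}.
$$
By unitarity and the triangle inequality, the two final states differ in norm by at most $\sum_j\|(O-O_j)|\phi_j\rangle\|$. The expectation of this sum is at most $2T^ne^{(T-cT^8)/2}=o(1)$. Hence the probabilities of $\mathcal E$ in the two runs differ by $o(1)$ on average. ∎

*Proof of Theorem 1.* Choose $1<\kappa<L'<L$ with $\kappa>L-\delta$, and put
$$
B=3n/\kappa+27L+49.
$$
Since $n/B\to\kappa/3$, we can fix $n\ge2$ so large that
$$
\frac nB>\frac L3-\delta,\qquad\frac{27L+40}{B}<\delta.
$$
Set $T=\lfloor M^{1/B}\rfloor$ and $c=1/(2B)$. We have $d_0\le CT^{27L+39}$ and $R^2\le T^{3n/\kappa+9+o(1)}$. Therefore, for large $M$,
$$
32d_0R^2\le T^B\le M,\qquad d_0\le M^\delta\le d,\qquad M^{L/3-\delta}<T^n,\qquad\exp(M^c)\le e^T.
$$

Proposition 14 applies to the given algorithm. The hidden vectors are incoherent with probability $1-o(1)$, so some incoherent choice satisfies $\tilde\mu(\mathcal E)=o(1)$.

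For this choice, Proposition 12 shows that $\mu$ has all the required properties and that $\mu(\mathcal E)=1-o(1)$. Thus $\mathsf{TV}(\tilde\mu,\mu)\ge0.99$ once $M$ is large enough. ∎

## A Omitted proofs

### A.1 The proof of Lemma 3

With $s=e^{2t}-1$, the law $\xi_t$ is that of $(X+\sqrt s\,Z)/\sqrt{1+s}$. Put $\gamma=R^2/(R^2+s)$ and $\tau=\gamma s\le R^2$. Completing the square shows that the density of $X+\sqrt s\,Z$ at $y$ is proportional to
$$
e^{-\|y\|^2/(2(R^2+s))}\,(P_\tau F)(\gamma y).
$$
At corresponding points, we therefore have
$$
\nabla^2\log\xi_t=-\Big(1-\gamma+\frac\gamma{R^2}\Big)I+\gamma(\gamma+\tau)\,\nabla^2\log P_\tau F.
$$
Since $\gamma\le1$ and $R^2\ge2$, the hypothesis places this matrix between $-I$ and $LI$. ∎

### A.2 The proof of Lemma 9

For $z>0$, let $\mathcal I(z)=\int_0^zt^{\kappa-1}e^{-t}\,dt$. Integration by parts and a change of variables give
$$
\int_0^zt^\kappa e^{-t}\,dt\le\kappa\,\mathcal I(z),\qquad
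\int_0^zt^{\kappa-1}e^{-t/2}\,dt\le2^\kappa\,\mathcal I(z).
$$
By the choice of $\epsilon$,
$$
\int_0^zt^{\kappa-1}\psi(t)\,dt\ge\tfrac12(1-\kappa/L')\,\mathcal I(z)\ge c\min(z,1)^\kappa.
$$
Put $\ell=\min(J,1/v)$. After rescaling, this reads $\int_0^Jr^{\kappa-1}\psi(rv)\,dr\ge c\,\ell^\kappa$.

The sum in the lemma differs from this integral by at most the total variation of the integrand on $[0,J]$. Since $\kappa>1$ and both $\psi$ and $\psi'$ are $O(e^{-t/2})$, the variation of $t^{\kappa-1}\psi(t)$ on $[0,z]$ is at most $C\min(z,1)^{\kappa-1}$. The error is thus at most $C\ell^{\kappa-1}$. Finally, $c\,\ell^\kappa-C\ell^{\kappa-1}\ge\frac c2\ell^\kappa-C'$ for all $\ell>0$. ∎
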